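\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathbf K}
\newcommand{\W}{\mathbf W}
\newcommand{\I}{\mathcal I}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathbb G}
\newcommand{\Sh}{\mathsf S}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dd}{\,\mathrm d}
\allowdisplaybreaks

\title{\LARGE\bf Colored Digraphon Mean Field Games:\\ Necessary and Sufficient Conditions for Approximation\\ and the Optimal Depth of Label-Free Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Colored digraphon mean field games (CDMFGs) describe many competing agents on a weighted and directed network. Their equilibria are known to give approximate Nash equilibria of the finite game under cut norm convergence and Lipschitz conditions on the digraphon and the policy. We replace these hypotheses by necessary and sufficient ones, for measurable limits and for dense or sparse networks whose individual links have vanishing weight. Every game has a mean field equilibrium that carries over to the networks if and only if the tree densities converge. All equilibria carry over if and only if the network operators converge strongly after relabeling. The two models have asymptotically the same equilibrium outcomes if and only if they converge in cut norm after relabeling. Under the first and weakest condition the agents need no labels: $R$ rounds of message passing give a limiting mean regret of $O(R^{-1/2})$, uniformly over all colored digraphons. We construct a game for which this rate cannot be improved.
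\end{abstract}

\section{Introduction}

Equilibria of large multi-agent systems are hard to compute and to learn. Mean field games \cite{huang,lasry} address this by replacing the population with a distribution, and graphon mean field games \cite{caines,cui} do so for agents who interact through a graph. Fabian, Cui and Koeppl \cite{fabian} extended the approach to weighted and directed links with colored digraphon mean field games (CDMFGs). Their main result \cite[Theorem~2]{fabian} turns a mean field equilibrium into an approximate Nash equilibrium of the finite game. It assumes that the graphs converge in cut norm, that the limit is Lipschitz, and that the equilibrium policy is piecewise Lipschitz in the agent's label.

Weaker sufficient conditions are known in related models. Lacker and Soret \cite[Theorem~3.6]{lacker} treat diffusions that interact through their rewards. They allow measurable kernels and sparse graphs, and need only convergence in the strong operator topology, which is also used in discrete time in \cite{fzhou}. More recently, \cite{amini} covers interactions through actions for Lipschitz policies, and \cite{djete} proves approximation in both directions for closed-loop equilibria with common noise. These results match agents with labels of the limit. They leave open which convergence is necessary, and what agents can do who do not know their labels.

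For particle systems without decisions, the mean field limit depends on the network only through observables indexed by trees \cite{jabin,dzhou}. Tree densities also characterize fractional isomorphism of graphons \cite{grebik} and the distinguishing power of message passing \cite{boker}. An equilibrium, however, is not produced by a forward recursion. It is a fixed point, possibly one of many, and it can break the symmetries of the network. The number of communication rounds needed to find one has been studied for graphical games in \cite{hirvonen}.

This paper determines exactly when the CDMFG approximation is valid. We show that: i) convergence of tree densities is necessary and sufficient for every game to have an equilibrium that carries over to the networks; ii) strong convergence after relabeling is necessary and sufficient for all equilibria to carry over; iii) cut norm convergence is exactly what excludes, in addition, all other limiting outcomes; and iv) the best worst-case regret of label-free policies computed in $R$ rounds is of order $R^{-1/2}$. No regularity in the label is assumed. The sufficiency parts of ii) and iii) are counterparts of results in \cite{lacker,djete}. To our knowledge, the three equivalences, the sufficiency of tree densities for equilibria, and both bounds in iv) are new.

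\section{Colored Digraphons}

Let $\I=[0,1]$. A \emph{kernel} is a tuple $\K=(K^1,\dots,K^k)$ of bounded measurable functions $\I^2\to[0,\infty)$ whose row and column integrals are at most $1$. It is a \emph{$k$-digraphon} \cite{lovasz} if $\sum_hK^h=1$. For $a\in\mathcal A=\{1,\dots,k\}\times\{\mathrm{out},\mathrm{in}\}$ define $K_a$ by
\[
K_{h,\mathrm{out}}(\alpha,\beta)=K_{h,\mathrm{in}}(\beta,\alpha)=K^h(\alpha,\beta),
\]
and let $a^*$ be $a$ with the direction reversed. The operator $K_af=\int K_a(\cdot,\beta)f(\beta)\dd\beta$ is a contraction on $L^1$ and $L^\infty$. On $L^2$ it is Hilbert--Schmidt with adjoint $K_{a^*}$. We write $\K f=(K_af)_a$. The cut norm $\|U\|_\square=\sup_{S,S'}|\int_{S\times S'}U|$ satisfies $\|Uf\|_1\le2\|U\|_\square$ for $0\le f\le1$.

Split $\I$ into equal intervals $I_1,\dots,I_N$, and identify functions on $\{1,\dots,N\}$ with step functions. A \emph{network} on $N$ agents is a kernel such that each $K_a$ has a constant value $NK_a[i,j]$ on each $I_i\times I_j$. Thus $K_af(i)=\sum_jK_a[i,j]f(j)$. Let $\rho(\K)$ be the maximum of $1/N$ and all $K_a[i,j]$. The $k$-colored digraphs of \cite{fabian} are the networks with $K_{h,\mathrm{out}}[i,j]=\mathbf 1_{\{ij\text{ has color }h\}}/N$. For a sparse digraph with degrees at most $d$, one divides by $d$ instead.

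\begin{assumption}\label{ass:net}
$\W$ is a kernel and $\K^N$ is a network on $N$ agents, for infinitely many $N$, with $\rho(\K^N)\to0$.
\end{assumption}

By a \emph{tree} we mean a finite rooted tree with edges marked by elements of $\mathcal A$. If the root of $F$ is joined to subtrees $F_1,\dots,F_n$ by edges marked $a_1,\dots,a_n$, put
\[
\tau_F^\K=\prod_{l=1}^nK_{a_l}\tau_{F_l}^\K,\qquad t(F,\K)=\int\tau_F^\K,
\]
where an empty product is $1$. Then $0\le\tau_F^\K\le1$.

\begin{definition}
We consider three modes of convergence.

(Tree) $t(F,\K^N)\to t(F,\W)$ for every tree $F$.

(Strong) The agents can be numbered so that $\|(K^N_a-W_a)f\|_1\to0$ for all $a$ and all $f\in L^\infty$.

(Cut) The agents can be numbered so that $\|K^N_a-W_a\|_\square\to0$ for all $a$.
\end{definition}

(Cut) implies (Strong), which implies (Tree) by induction on the depth of $F$. Section~\ref{sec:ex} shows that both implications are strict. Next we describe what an agent can compute without a label.

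\begin{definition}
A \emph{local statistic of depth $R$} assigns to each kernel $\K$ a function $\phi^\K$ on $\I$, and is a limit, uniformly in $\K$ and $\alpha$, of linear combinations of the $\tau_F^\K$ with $F$ of depth at most $R$. Vector-valued statistics are defined coordinatewise.
\end{definition}

Products of tree functions are obtained by gluing roots. By the Weierstrass theorem, a continuous function of finitely many statistics of depth $R$ therefore has depth $R$. Also, $K_a\phi^\K$ has depth $R+1$. Hence the definition covers every $R$-round message passing scheme with constant initial features, weighted sums over neighbors and continuous updates. Conversely, such schemes approximate every statistic of depth $R$ uniformly. Under (Tree), every local statistic satisfies
\begin{equation}\label{eq:local}
\int\phi^{\K^N}\to\int\phi^\W .
\end{equation}

Let $\F_R$ be the $\sigma$-algebra generated by the $\tau_F^\W$ of depth at most $R$, for $R\le\infty$. Measurability is understood up to null sets. The span of these functions is an algebra containing the constants, so it is dense in $L^2(\F_R)$. Consequently
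\begin{equation}\label{eq:inv}
W_aL^2(\F_R)\subseteq L^2(\F_{R+1}),
\end{equation}
and $L^2(\F_\infty)$ is invariant under every $W_a$.

\section{Finite Agent Model}

We use the model of \cite{fabian}. Let $\mathcal X$ and $\mathcal U$ be finite sets of states and actions, and let $\mathcal T=\{0,\dots,T-1\}$. Let $\mathcal G$ be the set of families $(g_a)_{a\in\mathcal A}$ of subprobability measures on $\mathcal X$. A \emph{game} consists of these sets, an initial law $\mu_0$, a transition law $P(\cdot\mid x,u,g)$ and a reward $r(x,u,g)$, with $P$ and $r$ Lipschitz in $g\in\mathcal G$. We write $|\cdot|$ for the $\ell^1$ norm in finite dimensions, and $C$ for constants that depend only on $k$ and the game.

Let $\Pi=\mathcal P(\mathcal U)^{\mathcal X\times\mathcal T}$ be the set of policies. On a network $\K$, a profile $\bpi\in\Pi^N$ generates the dynamics
\begin{gather*}
U^i_t\sim\pi^i_t(\cdot\mid X^i_t),\quad X^i_{t+1}\sim P(\cdot\mid X^i_t,U^i_t,\G^i_t),\\
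\G^i_{t,a}=\sum_jK_a[i,j]\,\delta_{X^j_t},
\end{gather*}
with $X^i_0\sim\mu_0$ and conditionally independent draws. Agent $i$ receives $J_i(\bpi)=\E\sum_{t\in\mathcal T}r(X^i_t,U^i_t,\G^i_t)$. The \emph{mean regret} and the \emph{outcome} of $\bpi$ are
\begin{align*}
\Reg(\bpi)&=\frac1N\sum_i\Big(\sup_{\pi'\in\Pi}J_i(\pi',\bpi^{-i})-J_i(\bpi)\Big),\\
\hat\mu(\bpi)&=\Big(\frac1N\sum_i\delta_{X^i_t}\Big)_{t\in\mathcal T}.
\end{align*}

\begin{definition}
Profiles $\bpi^N$ on $\K^N$ \emph{attain} $y\in\mathcal P(\mathcal X)^{\mathcal T}$ if $\Reg(\bpi^N)\to0$ and $\hat\mu(\bpi^N)\to y$ in probability. If such profiles exist, $y$ is \emph{attainable}.
\end{definition}

In an $(\varepsilon,p)$-Markov-Nash equilibrium, at least $\lfloor(1-p)N\rfloor$ agents have regret at most $\varepsilon$. Regrets are bounded, so $\Reg(\bpi^N)\to0$ holds exactly when, for all $\varepsilon,p>0$, the profile $\bpi^N$ is eventually such an equilibrium. This is the conclusion of \cite[Theorem~2]{fabian}.

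\section{Colored Digraphon Mean Field Game}

Consider one agent who uses $\pi\in\Pi$ and faces deterministic neighborhoods $g\in\mathcal G^{\mathcal T}$. Let $m_t(\pi,g)$ be the law of its state at time $t$ and $J(\pi,g)$ its expected reward, and put
\[
\gap(\pi,g)=\max_{\pi'\in\Pi}J(\pi',g)-J(\pi,g).
\]
These functions are Lipschitz. For a measurable ensemble $z=(\bpi,g)\colon\I\to\Pi\times\mathcal G^{\mathcal T}$, define the outcome $\bar m(z)=\int m(z)$ and the \emph{defect}
\[
D_\K(z)=\int\Big(\gap(z)+\sum_{t\in\mathcal T}|g_t-\K m_t(z)|\Big)\dd\alpha .
\]

\begin{definition}
A \emph{colored digraphon mean field equilibrium} (CDMFE) is an ensemble $z$ with $D_\W(z)=0$.
\end{definition}

Up to a change on a null set, this is the notion of \cite{fabian}, with mean field $m(z)$. Since the $K_a$ are contractions on $L^1$,
\begin{equation}\label{eq:lip}
|D_\K(z)-D_\K(z')|+|\bar m(z)-\bar m(z')|\le C\|z-z'\|_1 .
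\end{equation}
The law $m_t$ depends on $g$ only through $g_0,\dots,g_{t-1}$. Each $\bpi$ therefore has a unique completion $z_\K(\bpi)=(\bpi,g')$ with $g'_t=\K m_t(\bpi,g')$ for all $t$. We call $\Delta_\K(\bpi)=D_\K(z_\K(\bpi))$ the \emph{exploitability} of $\bpi$. For any $z=(\bpi,g)$ we have
\[
\|g_t-g'_t\|_1\le D_\K(z)+C\sum_{s<t}\|g_s-g'_s\|_1,
\]
and hence
\begin{equation}\label{eq:compl}
\|z-z_\K(\bpi)\|_1\le CD_\K(z).
\end{equation}

\begin{lemma}\label{lem:ex}
Let $\F$ be a $\sigma$-algebra of measurable subsets of $\I$.

(i) If the $z^n$ are $\F$-measurable and $D_\W(z^n)\to0$, there is an $\F$-measurable CDMFE $z$ such that $\bar m(z^n)\to\bar m(z)$ along a subsequence.

(ii) If every $W_a$ maps $L^2(\F)$ into itself, there is an $\F$-measurable CDMFE.
\end{lemma}

\begin{proof}
(i) Along a subsequence, the functions $q^n_t(x,u)=m_t(z^n)(x)\,\pi^n_t(u\mid x)$ converge weakly in $L^2(\F)$ to some $q_t(x,u)\ge0$. Put $\mu_t=\sum_uq_t(\cdot,u)$ and $g_t=\W\mu_t$. The $W_a$ are compact and the defects vanish, so $g^n\to g$ in $L^1$. We may thus pass to the limit in the forward equation and in $\int\gap(z^n)\to0$, which gives
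\begin{gather*}
\mu_{t+1}=\sum_{x,u}q_t(x,u)P(\cdot\mid x,u,g_t),\\
\int\sum_{t,x,u}q_t(x,u)\,r(x,u,g_t)=\int\max_{\pi'}J(\pi',g).
\end{gather*}
Let $\pi_t(u\mid x)=q_t(x,u)/\mu_t(x)$, taking the uniform law where $\mu_t(x)=0$. Then $z=(\bpi,g)$ satisfies $m(z)=\mu$ and $D_\W(z)=0$.

(ii) Let $V_t$ and $Q_t$ be the optimal value and action-value functions for $g\in\mathcal G^{\mathcal T}$. For $\eta>0$, let $\pi^\eta(g)$ choose $u$ with probability proportional to $(\eta-V_t(x)+Q_t(x,u))_+$. This policy is continuous in $g$ and has gap at most $T\eta$. The $\F$-measurable maps $\I\to\mathcal G^{\mathcal T}$ form a closed convex subset of $L^2$. The map $g\mapsto\W m(\pi^\eta(g),g)$ sends it continuously into a compact subset of itself. Schauder's theorem gives a fixed point, and so an ensemble with defect at most $T\eta$. Let $\eta\to0$ and apply (i).
\end{proof}

\section{Approximation via CDMFGs}

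We first remove the randomness from the finite game. The proof is a standard coupling and is given in the Appendix.

\begin{lemma}\label{lem:fin}
For every profile $\bpi$ on a network $\K$,
\[
|\Reg(\bpi)-\Delta_\K(\bpi)|+\E|\hat\mu(\bpi)-\bar m(z_\K(\bpi))|\le C\sqrt{\rho(\K)}.
\]
This remains true if a deviating agent may use the whole history of all agents.
\end{lemma}

Together with \eqref{eq:lip} and \eqref{eq:compl}, this gives a criterion under Assumption~\ref{ass:net}. Profiles $\bpi^N$ attain $y$ if and only if there are step functions $z^N=(\bpi^N,g^N)$ with
\begin{equation}\label{eq:crit}
D_{\K^N}(z^N)\to0\quad\text{and}\quad\bar m(z^N)\to y,
\end{equation}
and in that case one may take $z^N=z_{\K^N}(\bpi^N)$.

A \emph{local rule} is a $\Pi$-valued local statistic $\phi$. By forward recursion, $z_\K(\phi^\K)$ is a local statistic too. So under (Tree), Lemma~\ref{lem:fin} and \eqref{eq:local} give
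\begin{equation}\label{eq:rule}
\begin{aligned}
\Reg(\phi^{\K^N})&\to\Delta_\W(\phi^\W),\\
\hat\mu(\phi^{\K^N})&\to\bar m(z_\W(\phi^\W))\quad\text{in probability}.
\end{aligned}
\end{equation}
Every $\F_R$-measurable $\bpi$ is an $L^1$ limit of ensembles $\phi^\W$, with $\phi$ a local rule of depth $R$ (of finite depth if $R=\infty$). Indeed, approximate its coordinates by combinations of tree functions and project onto the convex set $\Pi$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:net} hold.

(a) (Tree) holds if and only if every game has a CDMFE whose outcome is attainable.

(b) (Strong) holds if and only if, in every game, the outcome of every CDMFE is attainable.

(c) (Cut) holds if and only if, in every game, the outcome of every CDMFE is attainable and no other outcome is attainable along any subsequence.

Moreover, let $z=(\bpi,g)$ be a CDMFE. Under (Strong), with the corresponding numbering, any profiles with $\|\bpi^N-\bpi\|_1\to0$ attain $\bar m(z)$. Under (Tree), if $z$ is $\F_\infty$-measurable, there are local rules $\phi_N$ with $\|\phi_N^\W-\bpi\|_1\to0$ such that the profiles $\phi_N^{\K^N}$ attain $\bar m(z)$.
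\end{theorem}

\begin{proof}
Assume (Tree). An $\F_\infty$-measurable CDMFE exists by \eqref{eq:inv} and Lemma~\ref{lem:ex}(ii). Let $z=(\bpi,g)$ be any such CDMFE, and choose local rules with $\phi_n^\W\to\bpi$ in $L^1$. By \eqref{eq:lip}, $D_\W(\phi_n^\W,g)\to0$, and then $z_\W(\phi_n^\W)\to z$ by \eqref{eq:compl}. The two limits in \eqref{eq:rule} for $\phi_n$ therefore tend to $0$ and $\bar m(z)$. Letting $n$ grow slowly enough with $N$ gives the required rules.

Assume (Strong). Let $z=(\bpi,g)$ be any CDMFE and let $\bpi^N\to\bpi$ in $L^1$. The averages of $\bpi$ over the intervals $I_i$ are one such choice. Let $g^N$ be the interval averages of $g$. Then $z^N=(\bpi^N,g^N)\to z$ in $L^1$, and
\[
D_{\K^N}(z^N)\le C\|z^N-z\|_1+\sum_t\|(\K^N-\W)m_t(z)\|_1 .
\]
The right side tends to zero, so \eqref{eq:crit} holds with $y=\bar m(z)$.

Assume (Cut). Then (Strong) holds. If $z^N$ satisfies \eqref{eq:crit} along a subsequence, then
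\[
D_\W(z^N)\le D_{\K^N}(z^N)+C\sum_a\|K^N_a-W_a\|_\square\to0,
\]
and Lemma~\ref{lem:ex}(i) shows that $y$ is the outcome of a CDMFE.

The three converse implications are Lemmas~\ref{lem:tree}, \ref{lem:strong} and \ref{lem:cut} in the Appendix.
\end{proof}

For a piecewise Lipschitz $\bpi$, the profiles $(\pi^{i/N})_{i\le N}$ converge to $\bpi$ in $L^1$. Thus Theorem~\ref{thm:main} contains \cite[Theorem~2]{fabian}. Part (a) also shows that (Tree) suffices whenever the equilibrium outcome is unique.

The depth of the rules in Theorem~\ref{thm:main} may grow with the accuracy. The next theorem shows that, in the worst case, order $\varepsilon^{-2}$ rounds are necessary and sufficient for mean regret $\varepsilon$.

\begin{theorem}\label{thm:depth}
(i) For every game there is a constant $C$ with the following property. For every $k$-digraphon $\W$ and every $R\ge1$, some local rule $\phi$ of depth $R$ satisfies
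\[
\lim_{N\to\infty}\Reg(\phi^{\K^N})\le CR^{-1/2}
\]
along all sequences that satisfy Assumption~\ref{ass:net} and (Tree).

(ii) There are a game with $k=3$ and $T=2$, and a constant $c>0$, with the following property. For every $R\ge1$ there is a $3$-digraphon $\W$ such that every local rule $\phi$ of depth $R$ satisfies
\[
\lim_{N\to\infty}\Reg(\phi^{\K^N})\ge cR^{-1/2}
\]
along all such sequences, including those that satisfy (Cut).
\end{theorem}

\begin{proof}
By \eqref{eq:rule}, the limit equals $\Delta_\W(\phi^\W)$. Part (ii) is then Lemma~\ref{lem:lower} in the Appendix.

For (i) we use an energy increment, as in the weak regularity lemma \cite{frieze}. Let $E_n$ be conditional expectation given $\F_n$. The projections $E_{n+1}-E_n$ are mutually orthogonal, so
\[
\sum_{n<R}\sum_a\|(E_{n+1}-E_n)W_a\|_{\mathrm{HS}}^2\le\sum_a\|W_a\|_2^2\le2 .
\]
Choose $n<R$ for which the inner sum is at most $2/R$. The conditional expectation $\W'$ of $\W$ given $\F_n\otimes\F_n$ is a $k$-digraphon with operators $W'_a=E_nW_aE_n$. By Lemma~\ref{lem:ex}(ii) it has an $\F_n$-measurable CDMFE $z=(\bpi,g)$. For $f\in L^2(\F_n)$, \eqref{eq:inv} gives
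\[
(W_a-W'_a)f=(E_{n+1}-E_n)W_af .
\]
Hence $D_\W(z)\le CR^{-1/2}$. Take a local rule of depth $R$ with $\|\phi^\W-\bpi\|_1\le R^{-1/2}$. Then \eqref{eq:lip} and \eqref{eq:compl} give $\Delta_\W(\phi^\W)\le CR^{-1/2}$.
\end{proof}

\section{Examples}\label{sec:ex}

\paragraph{Attachment digraphons}
In all three digraphons used in the experiments of \cite{fabian}, $W^2(\alpha,\beta)$ is a positive multiple of $1-\alpha(1-\beta)$. The corresponding out-degree is a multiple of $1-\alpha/2$, so $\F_1$ contains all measurable sets. For these digraphons, every CDMFE of every game therefore carries over under (Tree) alone, and one round of communication is enough.

\paragraph{Two communities}
Let $k=2$ and $\W^{\mathrm{flat}}\equiv(1/2,1/2)$. Let $\W^{\mathrm{split}}$ have color $1$ within each half of $\I$ and color $2$ between the halves. In both, a tree with $n$ edges has density $2^{-n}$.

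Uniformly random colorings almost surely converge in cut norm to $\W^{\mathrm{flat}}$, under every numbering. They satisfy (Tree) for $\W^{\mathrm{split}}$ but not (Strong), since $K^N_a\mathbf 1_{[0,1/2]}\to1/4$. Now give $ij$ color $1$ exactly when $i-j$ is even. These networks satisfy (Strong) for $\W^{\mathrm{flat}}$, as one sees by testing continuous functions. They violate (Cut), because the even agents span only color $1$. So the three cases of Theorem~\ref{thm:main} differ already for dense colored digraphs.

\paragraph{Sparse regular networks}
Let $k=1$ and $W^1\equiv1$. Take any digraphs whose in- and out-degrees all equal $d_N\to\infty$, and normalize by $d_N$. All tree densities equal $1$, so (Tree) holds without any expansion property. For hypercubes (Cut) fails, since half of the vertices span no edge.

\section{Conclusion}

Tree densities, strong convergence and the cut norm each correspond exactly to one form of the CDMFG approximation. The weakest already yields approximate equilibria that agents can compute without labels, with optimal worst-case regret of order $R^{-1/2}$ after $R$ rounds. As in \cite{fabian}, our equilibrium profiles consist of policies that depend on the agent's own state, although deviations may use all information. The lower bound concerns continuous rules that are fixed before $N\to\infty$. It would be interesting to know which structural conditions on the game permit fewer rounds.

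\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:fin}}

Write $z_\K(\bpi)=(\bpi,g)$ and $\rho=\rho(\K)$. Generate each initial state, action and transition from its own uniform variable by inverting the distribution function. Two laws $\nu,\nu'$ on $\mathcal X$ then give different samples with probability at most $|\mathcal X||\nu-\nu'|$.

Let $Y^i$ use the same variables and policy as $X^i$, but with $g^i_t$ in place of $\G^i_t$. The $Y^i$ are independent, and $Y^i_t$ has law $m_t(\pi^i,g^i)$. Put
\[
d_t=\frac1N\sum_i\mathbb P(X^i_t\ne Y^i_t),\qquad\theta^i_t=\E|\G^i_t-g^i_t|,
\]
and let $\bar\theta_t$ be the average of the $\theta^i_t$. The measure $\sum_jK_a[i,j]\delta_{Y^j_t}$ has mean $g^i_{t,a}$, and each of its coordinates has variance at most $\sum_jK_a[i,j]^2\le\rho$. Since column sums are at most $1$ and $P$ is Lipschitz,
\[
\bar\theta_t\le C(d_t+\sqrt\rho),\qquad d_{t+1}\le d_t+C\bar\theta_t .
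\]
As $d_0=0$, we get $d_t+\bar\theta_t\le C\sqrt\rho$. The bound on $\hat\mu$ follows from the independence of the $Y^i$ and $1/N\le\rho$.

Let agent $i$ deviate to any history-dependent strategy. Denote the resulting system, driven by the same variables, by tildes, and put $\tilde d_t=\max_{j\ne i}\mathbb P(\tilde X^j_t\ne X^j_t)$. For every $j$,
\[
\E|\tilde\G^j_t-\G^j_t|\le4k(\rho+\tilde d_t).
\]
So $\tilde d_{t+1}\le C(\rho+\tilde d_t)$, which gives $\tilde d_t\le C\rho$ and $\E|\tilde\G^i_t-g^i_t|\le\theta^i_t+C\rho$.

The optimal value function for $g^i$, with $V_T=0$, satisfies
\begin{multline*}
r(x,u,G)+\sum_{x'}P(x'\mid x,u,G)V_{t+1}(x')\\
\le V_t(x)+C|G-g^i_t|
\end{multline*}
for all $x,u$ and $G\in\mathcal G$. Summing along the trajectory, the deviation earns at most $\max_{\pi'}J(\pi',g^i)+\epsilon_i$, where $\epsilon_i=C(\rho+\sum_t\theta^i_t)$. The same telescoping with the value function of a fixed $\pi'\in\Pi$ gives $|J_i(\pi',\bpi^{-i})-J(\pi',g^i)|\le\epsilon_i$. For either class of deviations, the regret of $i$ is thus within $2\epsilon_i$ of $\gap(\pi^i,g^i)$. Averaging over $i$ finishes the proof. \hfill$\blacksquare$

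\subsection{Necessity of the three conditions}

Assumption~\ref{ass:net} is in force. In the games below, unspecified rewards are zero and unspecified transitions leave the state unchanged.

\begin{lemma}\label{lem:tree}
If every game has a CDMFE with attainable outcome, then (Tree) holds.
\end{lemma}

\begin{proof}
Fix a tree $F$, and let $F_v$ be the subtree rooted at a vertex $v$. Take a game with one action and $\mathcal X=\{0,1\}^{V(F)}$, in which all bits start at $1$. The bits of the next state are independent, and bit $v$ equals $1$ with probability
\[
\prod_{w\text{ child of }v}\G_{t,a(v,w)}(\{x:x_w=1\}),
\]
where $a(v,w)$ is the mark of the edge. Consider the completion $z_\K$ of the only policy ensemble. By induction, bit $v$ equals $1$ with probability $\tau^\K_{F_v}$ as soon as $t$ is at least the depth of $F_v$. If $T$ exceeds the depth of $F$, the final share of agents with root bit $1$ is therefore $t(F,\K)$. Now \eqref{eq:crit} gives $t(F,\K^N)\to t(F,\W)$.
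\end{proof}

\begin{lemma}\label{lem:strong}
If every CDMFE outcome of every game is attainable, then (Strong) holds. It is enough to assume this for games in which only the first action matters, and for equilibria in which almost every agent has a unique best first action.
\end{lemma}

\begin{proof}
\emph{Step 1: clustering the labels.} Let $w(\alpha)=(W_a(\alpha,\cdot))_a$, an element of the Hilbert space $L^2(\I)^{\mathcal A}$. Fix $n$ and choose centers $c_1,\dots,c_n$ that minimize
\[
\int\min_s\|w(\alpha)-c_s\|^2\dd\alpha .
\]
A minimizer exists: the centers may be confined to a closed ball containing the range of $w$, and the functional is weakly sequentially lower semicontinuous by Fatou's lemma. Call the minimum $\delta_n^2$. By separability, $\delta_n\to0$.

Discard repeated centers, assign each label to a nearest center, and discard centers with null cells. This gives cells $S_1,\dots,S_q$ of measures $p_s>0$. As in quantization theory \cite{graf}, ties form a null set. Indeed, optimality forces $\int_{S_s}(w-c_s)=0$ for every assignment to nearest centers. If a set of positive measure could be moved from $S_s$ to another cell $S_{s'}$, the mean of $w$ on that set would equal both $c_s$ and $c_{s'}$.

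Let $\bar W_a$ equal the average $b_a(s,s')$ of $W_a$ on each $S_s\times S_{s'}$. Averaging $W_a$ in its first variable changes it by at most $\delta_n$ in $L^2$. The same holds for the second variable, by considering $a^*$. Hence $\|W_a-\bar W_a\|_2\le2\delta_n$. Since $c_s$ is the mean of $w$ on $S_s$, we also have
\begin{equation}\label{eq:centroid}
\langle w(\alpha),c_s\rangle=\frac1{p_s}\sum_aW_aW_{a^*}\mathbf 1_{S_s}(\alpha).
\end{equation}

\emph{Step 2: a game whose equilibrium is the clustering.} Let $T=3$ and $\mathcal U=\{1,\dots,q\}$. Agents start in a state $*$, move to $X_1=U_0$, and then move to $X_2=(X_1,Y,Z)$. Here $Y=(a,s')$ with probability $\G_{1,a}(s')/(2k)$, and $Y=\emptyset$ otherwise. Independently, the bit $Z$ equals $1$ with probability
\[
\frac1{4k}\sum_{a,s'}|\G_{1,a}(s')-b_a(X_1,s')p_{s'}|\le1 .
\]
The reward in a state $(s,Y,Z)$ is
\[
\frac{4k}{p_s}\sum_a\G_{2,a}(\{Y=(a^*,s)\})-\|c_s\|^2 .
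\]
Suppose that the agents in each $S_s$ choose $s$. By \eqref{eq:centroid}, choosing $s'$ then earns agent $\alpha$ the amount $\|w(\alpha)\|^2-\|w(\alpha)-c_{s'}\|^2$. So this is a CDMFE, and the best first action is unique almost everywhere. In its outcome, state $s$ has share $p_s$ at time $1$. The share with $Z=1$ at time $2$ is at most $(4k)^{-1}\sum_a\|W_a-\bar W_a\|_1\le\delta_n$.

Take profiles that attain this outcome, and let $f^N_s(i)$ be the probability that agent $i$ chooses $s$. By \eqref{eq:crit}, $\int f^N_s\to p_s$ and, for each $a$,
\begin{multline}\label{eq:equitable}
\limsup_N\int\sum_{s,s'}f^N_s\,\big|K^N_af^N_{s'}-b_a(s,s')p_{s'}\big|\\
\le4k\delta_n .
\end{multline}

\emph{Step 3: numbering the agents.} Independently for each $i$, draw $s_i$ from $f^N(i)$ and then $\alpha_i$ uniformly from $S_{s_i}$. The average of the laws of the $\alpha_i$ has a density that tends to $1$ uniformly.

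Let $|\psi|\le1$ be measurable, with mean $\psi_s$ on $S_s$. The sum $\sum_jK^N_a[i,j]\psi(\alpha_j)$ has mean $\sum_{s'}\psi_{s'}K^N_af^N_{s'}(i)$ and variance at most $\rho(\K^N)$. Also $\bar W_a\psi(\alpha_i)=\sum_{s'}\psi_{s'}b_a(s_i,s')p_{s'}$. By \eqref{eq:equitable} and $\|W_a-\bar W_a\|_1\le2\delta_n$,
\begin{multline}\label{eq:labels}
\limsup_N\frac1N\sum_i\E\Big|\sum_jK^N_a[i,j]\psi(\alpha_j)-W_a\psi(\alpha_i)\Big|\\
\le(4k+2)\delta_n .
\end{multline}

Number the agents in increasing order of $\alpha_i$. By Chebyshev's inequality and monotonicity, the empirical distribution function of the $\alpha_i$ tends to the identity uniformly, in probability. Thus $\max_i|\alpha_i-i/N|\to0$ in probability.

For bounded measurable $\zeta$, let $\zeta^N$ be the step function with values $\zeta(\alpha_i)$. Then $\E\|\zeta^N-\zeta\|_1\to0$. This is clear for continuous $\zeta$, and it extends by $L^1$ approximation because $\E\|\zeta^N\|_1\to\|\zeta\|_1$ for all bounded $\zeta$. Applying it to $\psi$ and $W_a\psi$ turns \eqref{eq:labels} into
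\[
\limsup_N\E\|(K^N_a-W_a)\psi\|_1\le(4k+2)\delta_n
\]
for the random numbering.

Now let $\psi^{(l)}(\alpha)=\alpha^l$, and minimize
\[
\sum_a\sum_{l\ge0}2^{-l}\|(K^N_a-W_a)\psi^{(l)}\|_1
\]
over all numberings. The minimum does not depend on $n$, and its upper limit is at most $4k(4k+2)\delta_n$ for every $n$. It therefore tends to zero. Polynomials are dense in $L^1$ and the operators are contractions, so the minimizing numberings satisfy (Strong).
\end{proof}

The last converse adapts the idea that quotients determine a graph limit \cite{borgs}.

\begin{lemma}\label{lem:cut}
If (Strong) holds and (Cut) fails, then in some game an outcome that belongs to no CDMFE is attainable along a subsequence.
\end{lemma}

\begin{proof}
Use the numbering from (Strong). For some $a$ and $c>0$ we have $\|K^N_a-W_a\|_\square>2c$ along a subsequence. Choose a function $B$ that is constant on the squares of a finite grid, with $\|W_a-B\|_2\le c/2$. Along a further subsequence, there are a fixed sign $\sigma$ and sets $S_N,S'_N$ with $\sigma\int_{S_N\times S'_N}(K^N_a-B)\ge c$. Put $B_N=B+\sigma c\mathbf 1_{S_N\times S'_N}$. Then
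\begin{equation}\label{eq:energy}
2\langle K^N_a,B_N\rangle-\|B_N\|_2^2\ge2\langle K^N_a,B\rangle-\|B\|_2^2+c^2 .
\end{equation}
By (Strong), the right side tends to
\[
\|W_a\|_2^2-\|W_a-B\|_2^2+c^2>\|W_a\|_2^2 .
\]

Let $s_N(\alpha)$ record the grid interval of $\alpha$ and its membership in $S_N$ and $S'_N$. The possible records form a finite set $\mathcal U$, and $B_N(\alpha,\beta)=b(s_N(\alpha),s_N(\beta))$. Neither $\mathcal U$ nor $b$ depends on $N$.

Consider the game with zero rewards, $T=3$, $X_0=*$, $X_1=U_0$ and $X_2=(X_1,Y)$, where $Y=s'$ with probability $\G_{1,a}(s')$ and $Y=\emptyset$ otherwise. If agent $\alpha$ chooses $s$ with probability $f_s(\alpha)$ on a kernel $\K$, then
\[
\Phi=\sum_{s,s'}\iint f_s(\alpha)f_{s'}(\beta)\big(2b(s,s')K_a(\alpha,\beta)-b(s,s')^2\big)
\]
is a fixed polynomial in the outcome. For $\K=\W$ we always have $\Phi\le\|W_a\|_2^2$, since $2bW_a-b^2\le W_a^2$.

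On $\K^N$, let agent $i$ choose $s_N(\alpha)$ with $\alpha$ uniform in $I_i$. This profile has zero regret, and $\Phi$ equals the left side of \eqref{eq:energy}. Any limit point of the outcomes $\bar m$ is attainable along a subsequence and has $\Phi>\|W_a\|_2^2$.
\end{proof}

\subsection{The lower bound on the depth}

We start from a map of a Hilbert ball that has no approximate fixed points. Such maps are classical \cite{lin}, and reversing the motion near a path, as we do, is a device of \cite{hirsch}. We need a version that a game can compute.

Let $\ell^2$ have basis $e_0,e_1,\dots$, extend sequences by zero to negative indices, and let $\mathbb B=\{v\in\ell^2:\|v\|\le2\}$. Call a scalar- or sequence-valued function of $v$ \emph{polynomial} if it is built from $v$, $e_0$ and real constants by finitely many sums, multiplications by scalars, coordinatewise products, inner products, and left or right shifts. Call it \emph{approximable} if it is a uniform limit on $\mathbb B$ of polynomial functions. Polynomial functions are Lipschitz on $\mathbb B$, so approximable ones are uniformly continuous.

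\begin{lemma}\label{lem:map}
There is an approximable map $\Lambda\colon\mathbb B\to\mathbb B$ whose values are probability vectors, such that $c_0=\inf_{v\in\mathbb B}\|\Lambda(v)-v\|>0$.
\end{lemma}

\begin{proof}
For $n\in\mathbb Z$, let $[e_n,e_{n+1}]$ be the segment in $\ell^2(\mathbb Z)$, and put
\[
\chi_n=\big(1-4\operatorname{dist}(v,[e_n,e_{n+1}])\big)_+,\qquad\chi=\sum_n\chi_n .
\]
If $\chi_n>0$, then $\max(v_n,v_{n+1})>1/4$ and all other entries of $v$ are below $1/4$. In particular $n\ge-1$. When $\chi>0$, define
\[
s=\frac{\sum_ll\,(v_l-1/4)_+}{\sum_l(v_l-1/4)_+}.
\]
If $\chi_n>0$, then $s-n$ lies in $[0,1]$ and is a continuous function of $(v_n,v_{n+1})$.

Let $\gamma$ be the piecewise linear path with $\gamma(n)=e_n$ for integers $n\ge0$ and $\gamma=e_0$ on $(-\infty,0]$. Let $h$ equal $-3$ on $(-\infty,1/2]$ and $3$ on $[1,\infty)$, and be linear in between. With $\omega=\min(2\chi,1)$, set
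\[
\Lambda(v)=(1-\omega)e_0+\omega\,\gamma(s+h(\chi)),
\]
which means $e_0$ when $\chi=0$.

\emph{Approximability.} Let $\theta$ be a finite vector of approximable scalars. Let $\psi$ be continuous, and zero whenever its first nine arguments lie in $[-1/4,1/4]$. We claim that the sequence
\[
\big(\psi(v_{m-4},\dots,v_{m+4},\theta)\big)_{m\ge0}
\]
and its sum are approximable. Write $\psi=Q\psi'$, where $Q$ is the sum of squares of the first nine arguments and $\psi'$ is continuous. Replace $\psi'$ by a polynomial that is close to it on a large compact set, and $\theta$ by a close polynomial function. The values of $Q$ sum over $m$ to at most $36$, so the error is uniformly small in $\ell^1$. Each resulting monomial has at least two factors that are shifts of $v$, so its sum over $m$ is an inner product. This proves the claim.

The number $\chi_{m-1}$ is such a function of $v_{m-1}$, $v_m$ and $\theta=\|v\|^2$. Hence $\chi$ is approximable. Next, $\Lambda(v)=b+(1-\sum_mb_m)e_0$, where for $m\ge0$
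\[
b_m=\sum_{n=m-4}^{m+3}\frac{\chi_n}{\max(\chi,1/2)}\big(1-|s+h(\chi)-m|\big)_+ .
\]
Expressing $s$ in the $n$th term through $(v_n,v_{n+1})$ shows that the claim applies with $\theta=(\|v\|^2,\chi)$. So $\Lambda$ is approximable.

\emph{Displacement.} If $\Lambda(v)$ is not on the path $\gamma$, then $0<\chi<1/2$ and $s>3$. In this case $\Lambda(v)$ is supported on indices below $s-2$, while $v$ has an entry above $1/4$ at an index of at least $s-1$. Thus $\|\Lambda(v)-v\|>1/4$.

Suppose $\|\Lambda(v^j)-v^j\|\to0$. Then the points $\Lambda(v^j)$ eventually lie on the path, and by uniform continuity their displacements also tend to zero. But at $v=\gamma(\sigma)$ with $\sigma\ge0$ we have $\chi\ge1$ and $s\ge\sigma-1$. So $\Lambda(v)=\gamma(s+3)$ and $v$ have disjoint supports, and $\|\Lambda(v)-v\|\ge1$. This is a contradiction.
\end{proof}

We now turn $\Lambda$ into a circuit whose gates are enforced by rewards, in the spirit of \cite{dgp}. A Riesz product lets one bounded kernel shift $L$ independent coordinates with strength of order $L^{-1/2}$, and this produces the rate. Write $[y]_M=\max(-M,\min(y,M))$.

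\begin{lemma}\label{lem:lower}
There are a game with $k=3$ and $T=2$, and a constant $c>0$, such that for every $R\ge1$ some $3$-digraphon $\W$ satisfies $\Delta_\W(\bpi)\ge cR^{-1/2}$ for all $\F_R$-measurable $\bpi$.
\end{lemma}

\begin{proof}
\emph{Step 1: a circuit on functions.} Let $\xi_0,\xi_1,\dots$ be independent random variables on $\I$, equal to $\sqrt2$ with probability $1/3$ and to $-1/\sqrt2$ otherwise. Their first three moments are $0$, $1$ and $1/\sqrt2$. Identify $v\in\ell^2$ with $\sum_lv_l\xi_l\in L^2(\I)$, and define on $L^2(\I)$
\[
\Sh f=\sum_{l\ge0}\langle f,\xi_l\rangle\xi_{l+1}.
\]
On $\ell^2$, the operators $\Sh$ and $\Sh^*$ are the two shifts, and $\Sh^*\Sh$ is the projection of $L^2(\I)$ onto $\ell^2$. If $vv'$ denotes the pointwise product of functions, the inner product of $v$ and $v'$ is $\int vv'$, and their coordinatewise product is $\sqrt2\,\Sh^*\Sh(vv')$.

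Fix a polynomial map $\Lambda'$ within $c_0/2$ of $\Lambda$ on $\mathbb B$. By these identities, $f\mapsto\Lambda'(\Sh^*\Sh f)$ is computed by a fixed circuit $f_1,\dots,f_n$ with $f_1=\Sh f$ and output $f_n$. Each later $f_j$ is a constant, or $\xi_0$, or the sum or product of two of $f_1,\dots,f_{j-1}$, or the image of one of them under $\int$, $\Sh$ or $\Sh^*$.

By the Khintchine inequality for bounded independent centered variables, $\Sh$ and $\Sh^*$ map $L^2$ boundedly into every $L^p$ with $p<\infty$. So each $f_j$ is bounded in each such $L^p$, uniformly over $|f|\le2$.

For $|f|\le2$, put $v=\Sh^*\Sh f\in\mathbb B$. The function $\Lambda(v)$ is bounded by $\sqrt2$, so $\|[f_n]_2-\Lambda(v)\|_2\le c_0/2$. Also $\|f-\Lambda(v)\|_2\ge\|v-\Lambda(v)\|\ge c_0$. Therefore
\begin{equation}\label{eq:nofix}
\|f-[f_n]_2\|_2\ge c_0/2\quad\text{whenever }|f|\le2 .
\end{equation}

\emph{Step 2: the digraphon.} Let $L\ge R+n$ be an integer, let $\lambda=1/(2\sqrt L)$, and put
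\[
A(\alpha,\beta)=\operatorname{Im}\prod_{l=0}^{L-1}\big(1+\mathrm i\lambda\,\xi_{l+1}(\alpha)\xi_l(\beta)\big).
\]
Then $|A|\le(1+1/L)^{L/2}<2$. In terms of the orthonormal monomials $\xi_B=\prod_{l\in B}\xi_l$,
\[
A(\alpha,\beta)=\sum_B(-1)^{(|B|-1)/2}\lambda^{|B|}\xi_{B+1}(\alpha)\xi_B(\beta),
\]
where $B$ ranges over the subsets of $\{0,\dots,L-1\}$ of odd size. Hence $A/\lambda$ is a contraction on $L^2$. For functions $f$ of $\xi_0,\dots,\xi_{L-1}$,
\begin{equation}\label{eq:shift}
\|Af/\lambda-\Sh f\|_2\le\lambda^2\|f\|_2,
\end{equation}
and the same holds for $A^*$ and $\Sh^*$. Define a $3$-digraphon by
\[
W^1=\frac{2+A}8,\qquad W^2(\alpha,\beta)=\frac{2+\lambda+\xi_0(\alpha)}8,
\]
and $W^3=1-W^1-W^2$. Each $W_a$ maps functions of $\xi_0,\dots,\xi_l$ to functions of $\xi_0,\dots,\xi_{l+1}$. So $\F_R$-measurable functions depend only on $\xi_0,\dots,\xi_R$. For such an input $f$, the function $f_j$ depends only on $\xi_0,\dots,\xi_{R+j}$, and \eqref{eq:shift} applies at every shift gate.

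\emph{Step 3: the game.} Fix $M\ge2$ and $\eta>0$. An action is a vector $u=(u_0,\dots,u_n)$, with $u_0$ in a finite $\eta$-net of $[-2,2]$ and the other entries in a finite $\eta$-net of $[-M,M]$. Agents start in a state $*$ and move to $X_1=U_0$.

Let $\bar u_j(\beta)$ be the mean of $u_j$ under the policy of $\beta$. Let $G$ be the neighborhood of $\alpha$ at time $1$, and write $G_a(u_j)$ for the integral of $u_j$ over the states in $\mathcal U$. Then
\begin{align*}
\lambda&=8G_{2,\mathrm{in}}(\mathcal X)-2,\\
\xi_0(\alpha)&=8G_{2,\mathrm{out}}(\mathcal X)-8G_{2,\mathrm{in}}(\mathcal X),\\
\textstyle\int\bar u_j&=\textstyle\sum_hG_{h,\mathrm{out}}(u_j),\\
A\bar u_j(\alpha)&=8G_{1,\mathrm{out}}(u_j)-2\textstyle\int\bar u_j,\\
A^*\bar u_j(\alpha)&=8G_{1,\mathrm{in}}(u_j)-2\textstyle\int\bar u_j .
\end{align*}
For arbitrary $G\in\mathcal G$, we take these affine expressions as definitions of the left sides.

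Gate $j$ defines a target $y_j$ as follows. The first target is $y_1=A\bar u_0/\lambda$. Constants and $\xi_0$ are their own targets. Sums and products are evaluated on the agent's own entries $u_l$. The gates $\int f_l$, $\Sh f_l$ and $\Sh^*f_l$ have targets $\int\bar u_l$, $A\bar u_l/\lambda$ and $A^*\bar u_l/\lambda$. The reward in state $u$ is
\begin{equation}\label{eq:reward}
-\lambda\Big(|u_0-[u_n]_2|+\sum_{j=1}^n|u_j-[y_j]_M|\Big)
\end{equation}
if $\lambda>0$. It is zero if $\lambda\le0$, and in state $*$. Since $\lambda[y/\lambda]_M=[y]_{\lambda M}$, the reward is Lipschitz in $G$. The game does not depend on $L$ or $R$.

\emph{Step 4: the exploitability.} By choosing $u_1,\dots,u_n,u_0$ in this order, every agent can earn at least $-\lambda(n+1)\eta$. Suppose that $\bpi$ is $\F_R$-measurable and $\Delta_\W(\bpi)\le\lambda\eta$. Draw $\alpha$ uniformly and $u$ from its policy, and take $L^2$ norms under this joint law. The bracket in \eqref{eq:reward} has mean at most $(n+2)\eta$, and each of its terms is at most $2M$. So each term has $L^2$ norm at most
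\[
\kappa=\sqrt{2M(n+2)\eta}.
\]

Run the exact circuit on $f=\bar u_0$, and put $d_j=\|u_j-f_j\|_2$ for $j\ge1$. By Jensen's inequality, $\|\bar u_j-f_j\|_2\le d_j$. In what follows, $C_0$ denotes constants that depend only on the circuit. The moment bounds of Step~1 give
\[
\|f_j-[f_j]_M\|_2+\|f_jf_l-[f_j]_M[f_l]_M\|_2\le C_0M^{-n-1}.
\]
We bound $\|y_j-f_j\|_2$ gate by gate. For a sum or product of $f_l$ and $f_{l'}$, it is at most $M(d_l+d_{l'})+C_0M^{-n-1}$. For an integral or shift of $f_l$, it is at most $d_l+C_0\lambda^2$, by \eqref{eq:shift}. For $j=1$ it is at most $C_0\lambda^2$, and for the other gates it is zero. Since
\[
d_j\le\kappa+\|y_j-f_j\|_2+\|[f_j]_M-f_j\|_2,
\]
induction on $j$ yields
\[
d_n\le(2M)^n\big(\kappa+C_0\lambda^2+C_0M^{-n-1}\big).
\]
By Jensen's inequality again,
\[
\|f-[f_n]_2\|_2\le\|u_0-[f_n]_2\|_2\le\kappa+d_n .
\]

Choose first $M$ large, then $\eta$ small and an integer $L_0$ large, so that these bounds give $\kappa+d_n<c_0/2$ whenever $L\ge L_0$. The choices do not depend on $R$. With $L=R+n+L_0$ we reach a contradiction to \eqref{eq:nofix}. Hence every $\F_R$-measurable $\bpi$ satisfies
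\[
\Delta_\W(\bpi)>\lambda\eta\ge\frac{\eta}{2\sqrt{1+n+L_0}}\,R^{-1/2}.
\]
\end{proof}

\end{document}
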